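# HOW LARGE IS THE HARDEST INSTANCE? DIMENSION THRESHOLDS FOR UNROLLED SOLVERS OF ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Absolute value equations (AVEs) can be solved by unrolled networks, such as MFPI-Net, that are trained in one dimension and then run in much larger ones. We ask how large the test dimension must be for worst-case accuracy there to imply worst-case accuracy in every dimension. For positively homogeneous networks of depth $K$ and width $d$, which include bias-free ReLU networks, the answer does not depend on the weights. The worst relative error over all AVEs with $\|A^{-1}\|_2\le\nu$ is attained in dimension $O(K^2d^2)$, and this order is optimal. Testing in dimension $n\ge 4(Kd+2)$ underestimates the error by a factor of at most $\exp(O(\sqrt{K^3d/n}))$, and this exponent is optimal up to a constant for $n\le Kd^2$. For $n\le(K-1)d+1$ no finite factor exists. A key step extends Bernstein's growth inequality from polynomials to nonlinear networks. With biases there is no weight-independent threshold, but every MFPI-Net satisfies an additive $O(n^{-1/2})$ bound.

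## 1 INTRODUCTION

An absolute value equation is a system $Ax-|x|=b$. It encodes linear complementarity problems, and it has exactly one solution whenever $\|A^{-1}\|_2<1$ (Mangasarian & Meyer, 2006). In that regime, classical methods such as the modified fixed-point iteration (MFPI) of Yu et al. (2022) have error bounds that hold in all dimensions at once.

Deep unrolling replaces parts of such an iteration by trained modules, and the dimension-free bound is then lost. MFPI-Net (Anonymous, 2027) is trained at dimension $1000$, and its reported residual is almost unchanged up to dimension $25000$. The accompanying theory shows that good parameters exist, but does not compare the errors of a given network across sizes. General results on size generalization typically give additive bounds that grow with the Lipschitz constant of the network, and the property can fail altogether (Yehudai et al., 2021; Levin et al., 2025). Appendix A reviews this literature.

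In this work, we fix an arbitrary trained network and ask for the dimension of its hardest instance. For methods that only form linear combinations of vectors, one can rotate the problem into the span of the iterates. The absolute value and the learned activations act entrywise, so rotation is unavailable here. We instead select and rescale coordinates, and then build a new coefficient matrix on which they evolve exactly as before. Our contributions are as follows.

- We show that the worst-case error of a homogeneous network stops growing at a dimension of about $K^2d^2/2$.
- We prove a Bernstein inequality for homogeneous networks. It yields a multiplicative guarantee from every test dimension above $Kd+2$. To our knowledge, these are the first size generalization guarantees for nonlinear unrolled solvers that involve neither the weights nor a data distribution.
- We construct ReLU networks showing that both thresholds have the optimal order, and that the exponent of the guarantee is optimal for $n\le Kd^2$.
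- We treat biases and sigmoid smoothing, which covers MFPI-Net as published.

## 2 ROW-WISE NETWORKS FOR AVE

### 2.1 THE NETWORK CLASS

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. With $B=A^{-1}$ and $c=A^{-1}b$, the AVE reads

$$x-B|x|=c. \tag{1}$$

An *instance* is a pair $(B,x)$, with $c$ defined by (1). A *row-wise network* of depth $K$ and width $d$ computes

$$U_k=f_k(c,V_1,\dots,V_{k-1}),\qquad V_k=BU_k\quad(1\le k\le K),\qquad x^{\rm NN}=g(c,V_1,\dots,V_K). \tag{2}$$

Here $U_k,V_k\in\mathbb R^{n\times d}$. The continuous maps $f_k:\mathbb R^{1+(k-1)d}\to\mathbb R^d$ and $g:\mathbb R^{1+Kd}\to\mathbb R$ are applied to each row separately and do not depend on $n$. Their internal size is unrestricted. The network is *homogeneous* if each of these maps satisfies $f(tz)=tf(z)$ for all $t\ge0$.

MFPI-Net has the form (2), because each layer couples rows only through $c$ and the product $A^{-1}f_Q(Y)$. It becomes homogeneous if the biases of its two perceptrons are removed and the exact absolute value is used.

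### 2.2 WORST-CASE ERROR AND THE TRANSFER FACTOR

For a homogeneous network and $\nu>0$, define

$$E_n(\nu)=\sup\left\{\frac{\|x^{\rm NN}-x\|}{\|x\|}:\ B\in\mathbb R^{n\times n},\ \|B\|\le\nu,\ x\ne0\right\},\qquad E_\infty(\nu)=\sup_nE_n(\nu).$$

By continuity, allowing singular $B$ does not change the supremum. Padding with zeros shows that $E_n$ is nondecreasing in $n$. Continuous homogeneous maps grow at most linearly, so $E_\infty$ is finite.

The *transfer factor* $\Lambda(n,K,d)$ is the least $\Lambda\ge1$ such that

$$E_\infty(\nu)\le\Lambda\,E_n(\nu)$$

for all $\nu\in(0,1)$ and all homogeneous networks of depth $K$ and width $d$. It is $\infty$ if no such number exists. It measures how much a complete audit in dimension $n$ can miss.

## 3 THEORETICAL ANALYSIS

All proofs are in Appendix B. We write $m=Kd+1$.

### 3.1 TRANSFER GUARANTEES

**Theorem 1 (The worst case has bounded dimension).** *For every homogeneous network and every $\nu>0$,*

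$$E_n(\nu)=E_\infty(\nu)\qquad\text{for all } n\ge \tfrac12m(m+1)+1 .$$

The published configuration of MFPI-Net performs nine updates with sixteen channels. For its homogeneous version, dimension $10586$ therefore decides the worst case for all sizes, whatever the training produces. A variant for symmetric matrices and for networks that also use $B^\top$ appears in Appendix B.1.

Below this dimension, discarding coordinates slightly increases the norm of the coefficient matrix. The next theorem controls the effect of that increase.

**Theorem 2 (Bernstein inequality for networks).** *For every homogeneous network of depth $K$, every $\nu>0$ and every $r\ge1$,*

$$E_\infty(r\nu)\le r^{K+1}E_\infty(\nu).$$

This parallels the classical bound $\max_{|z|=r}|p(z)|\le r^{\deg p}\max_{|z|=1}|p(z)|$, although the maps in (2) need not even be Lipschitz. The exponent is sharp. The Picard iteration $x_0=c$, $x_k=B|x_{k-1}|+c$ has $E_\infty(\nu)=\nu^{K+1}$ for $\nu\le1$, attained at the scalar instance $B=\nu$, $x=1$.

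**Theorem 3 (Transfer from linear dimension).** *For every $n>Kd+2$,*

$$\Lambda(n,K,d)\le\left(\frac{\sqrt n+\sqrt{Kd+2}}{\sqrt n-\sqrt{Kd+2}}\right)^{K+2}.$$

*In particular, $\log\Lambda\le3(K+2)\sqrt{(Kd+2)/n}$ when $n\ge4(Kd+2)$.*

### 3.2 LOWER BOUNDS

**Theorem 4 (Failures hidden from small tests).** *The following bounds hold even if only bias-free ReLU networks are considered.*

1. *If $K\ge2$ and $n\le(K-1)d+1$, then $\Lambda(n,K,d)=\infty$.*
2. *There are absolute constants $\kappa_1,\kappa_2>0$ and $K_0\ge1/\kappa_1$ such that, for $K\ge K_0$, $d\ge1$ and $Kd\le n\le\kappa_1K^2d^2$,*

$$\log\Lambda(n,K,d)\ge\kappa_2\min\left\{\sqrt{\frac{K^3d}{n}},\ \frac{K^2d^{3/2}}{n}\right\}.$$

The first term is the smaller one when $n\le Kd^2$. For $K\ge K_0$, Theorems 3 and 4 therefore give

$$\log\Lambda(n,K,d)=\Theta\Big(\sqrt{K^3d/n}\Big)\qquad\text{for } 4(Kd+2)\le n\le Kd^2 .$$

Table 1 collects the resulting thresholds.

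Table 1: Smallest test dimension that provides each guarantee, for $K\ge K_0$.

| Guarantee | Widths | Smallest $n$ |
|---|---|---|
| $\Lambda<\infty$ | all $d$ | between $(K-1)d+2$ and $Kd+3$ |
| $\Lambda\le2$ | $d\ge K^2$ | $\Theta(K^3d)$ |
| $\Lambda\le2$ | $d=O(1)$ | $\Theta(K^2)$ |
| $\Lambda=1$ | all $d$ | $\Theta(K^2d^2)$ |

### 3.3 BIASES AND SMOOTHING

Biases let a network detect the dimension. Fix $n$, and take $U_1=\mathbf 1$ and $x^{\rm NN}=T(V_1-\nu\sqrt n)_+$. If $\|B\|\le\nu$, the output is zero in every dimension up to $n$. In dimension $n+1$, the matrix $B=\nu e_1\mathbf 1^\top/\sqrt{n+1}$ gives an output that is arbitrarily large with $T$. So no weight-independent threshold exists, even for $K=d=1$.

An additive guarantee survives. Call a network *$(\Gamma,\beta)$-nearly homogeneous* if each map in (2) is $\Gamma$-Lipschitz and satisfies $\|f(tz)-tf(z)\|\le\beta$ for all $z$ and all $t\in[0,1]$. Fix $\nu,\rho>0$, and define the worst root mean square error

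$$\bar E_n=\sup\big\{\|x^{\rm NN}-x\|/\sqrt n:\ B\in\mathbb R^{n\times n},\ \|B\|\le\nu,\ \|x\|\le\rho\sqrt n\big\}.$$

**Theorem 5 (Transfer for MFPI-Net).** *Every MFPI-Net, with arbitrary biases and smoothing parameters, is $(\Gamma,\beta)$-nearly homogeneous for some finite $\Gamma,\beta$. Let $n_1=\frac12m(m+1)+3$. For every $(\Gamma,\beta)$-nearly homogeneous network and every $n>n_1$,*

$$\sqrt{1-n_1/n}\ \sup_N\bar E_N\ \le\ \bar E_n+\beta(1+\nu\Gamma)^K\sqrt{2n_1/n}.$$

## 4 DISCUSSION AND FUTURE WORK

For homogeneous unrolled AVE solvers, any failure at large size already occurs at a size determined by depth and width. The guarantees concern the worst case over a norm ball. They do not say that accuracy on one random test distribution is sufficient.

Two questions remain open. First, for general $d$ we only place the threshold for $\Lambda\le2$ between $\Omega(K^2d\min\{K,\sqrt d\})$ and $O(K^2d\min\{K,d\})$. These bounds differ by a factor of order at most $\sqrt K$. Second, our lower bounds use the whole class (2), and the particular parameterization of MFPI-Net might have smaller thresholds.

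## A RELATED WORK

### A.1 Size generalization

Ruiz et al. (2020) compare the outputs of a graph network on graphs drawn from a common graphon. Levin et al. (2025) extend this to models that are continuous on a limit space, and Levin & Chandrasekaran (2026) obtain rates through random sampling of the input. Wittig et al. (2026) derive extrapolation from finite training sets using Lipschitz control and regularization. Theorems 1 and 3 require no such control, and they cover all signed matrices of bounded norm. On the negative side, Yehudai et al. (2021) exhibit graph networks that fit small graphs and fail on large ones, and Yang et al. (2026) rule out computable length generalization bounds for transformers. Tang et al. (2020) use homogeneity to generalize across the scale of graph attributes.

### A.2 Performance estimation and sparsification

The closest precedent is performance estimation. There, rotation invariance places the worst case of a first-order method in a dimension linear in the number of steps (Taylor et al., 2017). The Gram condition (B.1) is Douglas's lemma, which Bousselmi et al. (2024) use in that setting. Theorem 4 shows that entrywise nonlinearities raise the required dimension from linear to quadratic.

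Preserving a Gram matrix by Carathéodory's theorem is a standard coreset device (Maalouf et al., 2019). Lemma B.2 is the two-set form, due to Boutsidis et al. (2014), of the sparsifier of Batson et al. (2012). The proof of Theorem 2 is a weighted version of the covering argument of Angluin (1980). The test vectors in Lemma B.5 follow Alon–Boppana arguments such as that of Srivastava & Trevisan (2018).

## B PROOFS

For an instance $(B,x)$ of dimension $N$, put

$$U=[\,|x|,U_1,\dots,U_K],\qquad V=BU=[\,x-c,V_1,\dots,V_K],\qquad \xi=x^{\rm NN}-x .$$

Let $u_i,v_i\in\mathbb R^m$ be the rows of $U$ and $V$. We use the following fact for matrices $X,Y$ of the same shape (Douglas, 1966):

$$Y^\top Y\preceq\nu^2X^\top X\quad\Longrightarrow\quad Y=B'X\ \text{ for some } B' \text{ with } \|B'\|\le\nu. \tag{B.1}$$

Indeed, define $B'Xz=Yz$, and let $B'$ vanish on the orthogonal complement of the range of $X$.

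A *selection matrix* is a nonnegative matrix $S\in\mathbb R^{n\times N}$ with at most one nonzero entry in each row. If $s\in\mathbb R^N_{\ge0}$ has at most $n$ nonzero entries, then $\operatorname{diag}(s)=S^\top S$ for such an $S$.

**Lemma B.1.** *Let $S$ be a selection matrix with $\|SVz\|\le\nu\|SUz\|$ for all $z$. Then there is $B'$ with $\|B'\|\le\nu$ and $B'SU=SV$, and the instance $(B',Sx)$ has right-hand side $Sc$. If the network is homogeneous, its error on this instance is $S\xi$.*

*Proof.* Take $B'$ from (B.1). Since $|Sx|=S|x|$, the first column of $B'SU=SV$ gives $Sx-B'|Sx|=Sc$. A homogeneous row-wise map satisfies $f(SZ)=Sf(Z)$. By induction on $k$, the states on the new instance are $SU_k$ and $B'SU_k=SV_k$. Hence the output is $Sx^{\rm NN}$. □

### B.1 Theorem 1

Let $\gamma\ge0$, and take any instance with $\|B\|\le\nu$ and $\|\xi\|>\gamma\|x\|$. The points

$$\phi_i=\big(\nu^2u_iu_i^\top-v_iv_i^\top,\ \ \xi_i^2-\gamma^2x_i^2\big)$$

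lie in a space of dimension $n_0=\frac12m(m+1)+1$. By the conic Carathéodory theorem, $\sum_i\phi_i=\sum_is_i\phi_i$ for some $s\ge0$ with at most $n_0$ nonzero entries. Let $S$ be a corresponding selection matrix with $n_0$ rows.

The first component of the sum is $\nu^2U^\top U-V^\top V\succeq0$, so Lemma B.1 applies. The second component gives $\|S\xi\|>\gamma\|Sx\|$. In particular $Sx\ne0$, because a homogeneous network has zero error when the solution is zero. Thus $E_{n_0}(\nu)>\gamma$ whenever $E_\infty(\nu)>\gamma$. □

*Variant.* Suppose that some products in (2) use $B^\top$, or that $B$ is required to be symmetric, skew-symmetric or positive semidefinite. Then $m(2m+1)+1$ rows suffice. Apply Carathéodory's theorem so as to preserve the whole Gram matrix of $[U,V]$ in place of the first component of $\phi_i$. Let $P$ project orthogonally onto the column span of $[U,V]$, and put $O=SP$, so that $O^\top O=P$. The matrix $B'=OBO^\top$ has the required norm and structure, and it reproduces every product with $B$ or $B^\top$.

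### B.2 Theorem 2

Assume $r>1$, and let $\|B\|\le r\nu$ and $x\neq0$. Form an instance with blocks $j=0,\dots,J$ by setting

$$\tilde x^{(j)}=r^{-j}x,\qquad(\tilde By)^{(0)}=0,\qquad(\tilde By)^{(j)}=r^{-1}By^{(j-1)}\quad(j\ge1).$$

Then $\|\tilde B\|\le\nu$, and $\tilde c^{(j)}=r^{-j}c$ for $j\ge1$. We claim that

$$\tilde U_k^{(j)}=r^{-j}U_k\quad(j\ge k),\qquad\tilde V_k^{(j)}=r^{-j}V_k\quad(j\ge k+1).$$

Suppose that this holds for all layers before $k$. In a block $j\ge k$, all arguments of $f_k$ are $r^{-j}$ times their original values, which gives the first identity. Multiplication by $\tilde B$ gives the second.

The error in each block $j\ge K+1$ is therefore $r^{-j}\xi$, and

$$E_\infty(\nu)^2\ge\frac{\sum_{j=K+1}^Jr^{-2j}}{\sum_{j=0}^Jr^{-2j}}\cdot\frac{\|\xi\|^2}{\|x\|^2}.$$

The first factor tends to $r^{-2(K+1)}$ as $J\to\infty$. Take the supremum over $(B,x)$. □

### B.3 Theorem 3

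**Lemma B.2 (Dual set spectral sparsification; Boutsidis et al., 2014).** *Let $Y\in\mathbb R^{N\times k}$ and $Z\in\mathbb R^{N\times\ell}$ have orthonormal columns, and let $k<n\le N$. There is a nonnegative diagonal matrix $D$ with at most $n$ nonzero entries such that*

$$\lambda_{\min}(Y^\top DY)\ge\big(1-\sqrt{k/n}\big)^2,\qquad\lambda_{\max}(Z^\top DZ)\le\big(1+\sqrt{\ell/n}\big)^2 .$$

*Proof of Theorem 3.* Put $\delta=\sqrt{(m+1)/n}<1$ and $r=(1+\delta)/(1-\delta)$. Take an instance with $\|B\|\le\nu/r$ and $x\ne0$, padded so that $N\ge n$. Apply Lemma B.2 to orthonormal bases of the column spans of $[U,\xi]$ and $[V,x]$, each of dimension at most $m+1$.

We obtain a selection matrix $S$ with $n$ rows such that $\|Sy\|\ge(1-\delta)\|y\|$ on the first span and $\|Sy\|\le(1+\delta)\|y\|$ on the second. For every $z$,

$$\|SVz\|\le(1+\delta)\frac\nu r\|Uz\|\le\nu\|SUz\|.$$

Moreover $\|Sx\|=\|S|x|\|>0$ and $\|S\xi\|/\|Sx\|\ge r^{-1}\|\xi\|/\|x\|$. Lemma B.1 gives $E_\infty(\nu/r)\le rE_n(\nu)$. By Theorem 2,

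$$E_\infty(\nu)\le r^{K+1}E_\infty(\nu/r)\le r^{K+2}E_n(\nu).$$

Finally, $\log r\le3\delta$ when $\delta\le1/2$. □

### B.4 Theorem 4

We build networks in which each row waits for a prescribed pattern and then sends a prescribed message. Each row can play only one such role, so a small instance must leave most roles unfilled.

**Relay systems.** Call the $Kd$ columns of $U_1,\dots,U_K$ *channels*, and regard the output as one further channel in layer $K+1$. A *relay system* is a finite set of *types* $t$. Each type has a *pattern* $\pi_t$ and a nonzero *message* $\mu_t$, both vectors indexed by channels. One type, the *source*, has pattern $0$ and message $e_{\rm in}$, for a channel "in" of layer 1. For every other type, $\pi_t\ne0$, and the support of $\pi_t$ lies in strictly earlier layers than the support of $\mu_t$.

In this subsection, the columns of $U$ and $V$ are indexed by channels. The *energy* of a channel $\chi$ is $\operatorname{en}(\chi)=\sum_iU_{i\chi}^2$. A *run* is a pair $(U,V)$ with the following properties.

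- **(R1)** $\|Vz\|\le\|Uz\|$ for every $z$ that vanishes on the output channel.
- **(R2)** Each nonzero row $i$ of $U$ is assigned one type $t$ and an amplitude $\alpha_i>0$, with $|U_{i\chi}|\le\alpha_i|\mu_{t\chi}|$ for all $\chi$. If $U_{i\chi}\ne0$, then row $i$ of $V$ equals $\alpha_i\pi_t$ on all layers before that of $\chi$.
- **(R3)** $\operatorname{en}({\rm in})\le1$.

Weights $\omega_t\ge0$ are *feasible* if the source has weight $1$ and

$$\sum_t\omega_t\pi_t\pi_t^\top\preceq\sum_t\omega_t\mu_t\mu_t^\top$$

on the non-output channels. Their *output energy* is $\sum_t\omega_t\mu_{t,{\rm out}}^2$.

**Lemma B.3.** *Let $\gamma,\gamma_0\ge0$. Suppose that some feasible weights have output energy $\gamma^2$, and that every run with $n$ rows has output energy at most $\gamma_0^2$. If $\Lambda=\Lambda(n,K,d)$ is finite, then $\gamma\le\Lambda\gamma_0$.*

*Proof. Reduction to gains.* For a homogeneous network with output $F(B,c)$, let $G_n$ be the maximum of $\|F(B,c)\|$ over $\|B\|\le1$ and $\|c\|\le1$ in dimension $n$. Let $G_\infty=\sup_nG_n$.

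Fix $\nu\in(0,1)$ and consider the solver $x^{\rm NN}=TF(B/\nu,c)$. When $\|B\|\le\nu$, every $c$ arises in (1), and $(1-\nu)\|x\|\le\|c\|\le(1+\nu)\|x\|$. Hence

$$T(1-\nu)G_\infty-1\le E_\infty(\nu)\le\Lambda E_n(\nu)\le\Lambda\big(T(1+\nu)G_n+1\big).$$

Letting $T\to\infty$ and then $\nu\to0$ gives $G_\infty\le\Lambda G_n$.

*The network.* Give the source the label $\theta=-1$. Give the other types positive labels $\theta_t$ such that no two of the vectors $\pi_t/\theta_t$ share a nonzero entry. These labels can be arbitrarily small. Whenever $\mu_t$ is nonzero in layer $k+1$, define the following function of a row's history $(c,v)\in\mathbb R^{1+kd}$:

$$\psi_{t,k}(c,v)=\Big(c/\theta_t-M\big\|v-(c/\theta_t)\,\pi_t^{\le k}\big\|_1\Big)_+ .$$

Here $\pi_t^{\le k}$ is the restriction of $\pi_t$ to the first $k$ layers. In layer $k+1$, the row sends the corresponding part of $\sum_t\psi_{t,k}\mu_t$. This defines a bias-free ReLU network $F_M$.

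*Small instances.* For each $M$, choose an input attaining $G_n(F_M)$. Since $0\le\psi_{t,k}\le1/|\theta_t|$, all states are bounded independently of $M$. Given any sequence $M\to\infty$, pass to a subsequence along which the inputs, the states and all values $\psi_{t,k}$ converge. The limit satisfies (R1) and (R3).

Suppose that $\psi_{t,k}$ has a positive limit in row $i$. This limit is at most $\alpha_i:=c_i/\theta_t$. The norm inside $\psi_{t,k}$ is $O(1/M)$, so the limiting history equals $\alpha_i\pi_t^{\le k}$. This determines $t$: it is the source if $c_i<0$, and otherwise it is identified by the first nonzero entry of $v/c_i$. Thus (R2) holds, and $\limsup_MG_n(F_M)\le\gamma_0$.

*A large instance.* Use one row for each type, with $c_t=\sqrt{\omega_t}\,\theta_t$. By (B.1), some $B$ with $\|B\|\le1$ maps the matrix with rows $\sqrt{\omega_t}\mu_t$ to the matrix with rows $\sqrt{\omega_t}\pi_t$, on the non-output channels.

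On the history $\sqrt{\omega_t}(\theta_t,\pi_t^{\le k})$, the function $\psi_{t,k}$ equals $\sqrt{\omega_t}$. For $t'\ne t$, either $c_t/\theta_{t'}\le0$ or the norm inside $\psi_{t',k}$ is positive, so $\psi_{t',k}=0$ for large $M$. By induction on the layers, row $t$ sends exactly $\sqrt{\omega_t}\mu_t$. Hence $G_\infty(F_M)\ge\gamma/\|c\|$ for large $M$, and $\gamma\le\Lambda\gamma_0\|c\|$. As the positive labels tend to zero, $\|c\|\to1$. □

**Proof of Theorem 4, part 1.** Let $P=(K-1)d$. For each of the $P$ channels $\chi$ in layers $2,\dots,K$, take a type with pattern $e_{\rm in}$, message $e_\chi$ and weight $1/P$. Add a final type with pattern $\sum_\chi e_\chi$, message $e_{\rm out}$ and weight $1/P^2$. These weights are feasible, and $\gamma=1/P>0$.

In a run with nonzero output, some row receives a nonzero value on every $\chi$. By (R1), each $\chi$ has positive energy, so its type occurs. In the same way the source occurs. The run therefore has at least $P+2$ rows. For $n\le P+1$ we may take $\gamma_0=0$, and Lemma B.3 forces $\Lambda=\infty$. □

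**The block.** For part 2, let $d\ge4$ and $L$ be powers of two, and put $p=Ld$. A block reads an input channel $\iota$. It then uses $3L+3$ layers, which hold the following channels in order:

- $p$ *key* channels $j$, filling $L$ layers;
- *chain* channels $(k,l)$, for $1\le k\le L+1$ and $1\le l\le d$, with one layer for each $k$;
- $d$ *exit* channels $l''$, in one layer;
- $p$ *receipt* channels $j'$, one for each key, filling $L$ layers;
- one channel $o$, the output of the block.

Let $\mathcal A$ be the set of chain channels $(k,l)$ with $k\le L$. For $a=(k,l)\in\mathcal A$, write $a^+=(k+1,l)$. Fix a $p\times p$ Hadamard matrix $H$ with rows indexed by keys and columns indexed by $\mathcal A$. Put $\eta=2/\sqrt d\le1$ and $w_k=1+(L-k)\eta/L$ for $0\le k\le L$. Table 2 lists the types.

Table 2: Types of one block and their reference weights.

| Type | Pattern | Message | Weight |
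|---|---|---|---|
| key feeder $j$ | $e_\iota$ | $e_j$ | $1+2\eta$ |
| chain feeder $l$ | $e_\iota$ | $L^{-1/2}e_{(1,l)}$ | $Lw_0$ |
| relay $(j,a,\pm)$, $a=(k,l)\in\mathcal A$ | $e_a+H_{ja}e_j$ | $e_{a^+}\pm e_{j'}$ | $w_k/(2p)$ |
| copier $l$ | $e_{(L+1,l)}$ | $e_{l''}$ | $1$ |
| collector | $\sum_je_{j'}+\sqrt L\sum_le_{l''}$ | $2p\,e_o$ | $1/(2p)$ |

We connect $R$ blocks in series. The first block reads the source channel, and the output of the last block is the network output. The depth is $R(3L+3)\le6RL$.

**Lemma B.4 (Large instances lose little).** *This system has feasible weights with $\gamma\ge e^{-2R/\sqrt d}$.*

*Proof.* Consider one block with the weights of Table 2. The matrix $\sum\omega_t\mu_t\mu_t^\top$ is diagonal, because the cross terms from the two signs cancel. Subtracting $\sum\omega_t\pi_t\pi_t^\top$ leaves three diagonal blocks on the internal channels.

On the keys and $\mathcal A$, the difference is

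$$\begin{pmatrix}(1+2\eta-\bar w)I&-C\\-C^\top&(\eta/L)I\end{pmatrix},\qquad C_{j,(k,l)}=\frac{w_kH_{j,(k,l)}}p,$$

where $\bar w=\frac1L\sum_{k=1}^Lw_k\in[1,1+\eta]$. We have $\|C\|^2\le(1+\eta)^2/p\le4/p=\eta\cdot(\eta/L)$, so this matrix is positive semidefinite.

On each channel $(L+1,l)$, the difference is $w_L-1=0$.

On the receipts and exits, it is at least $I-\pi\pi^\top/(2p)$, where $\pi$ is the collector's pattern. This is positive semidefinite because $\|\pi\|^2=2p$.

The feeders have total weight at most $2p(1+2\eta)$, and the collector sends energy $2p$. Multiply the weights of the $i$-th block by $(1+2\eta)^{-i}/(2p)$. The resulting weights are feasible, and $\gamma^2=(1+2\eta)^{-R}\ge e^{-2\eta R}$. □

**Lemma B.5 (Small instances lose more).** *Let $q>0$, and suppose that at most $q$ rows of a run have a relay type of a given block. With $\lambda=\sqrt{Lp/(2q)}$ and $\Phi(\lambda)=(3+\sqrt{1+2\lambda})/4$,*

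$$\operatorname{en}(o)\le\Phi(\lambda)^{-2}\operatorname{en}(\iota).$$

*Proof.* Write $s_j=\operatorname{en}(j)$, $y_j=\operatorname{en}(j')$, and $h_a=\operatorname{en}(a)$ for chain channels $a$. Let $y_{ja}$ be the part of $y_j$ sent by rows of the types $(j,a,\pm)$.

We apply (R1) to several vectors $z$. In each case every message has at most one nonzero entry on the support of $z$, so $\|Uz\|^2=\sum_\chi z_\chi^2\operatorname{en}(\chi)$. We bound $\|Vz\|^2$ from below by (R2). The choices $z=e_\iota$, $z=e_j$ and $z=e_{(L+1,l)}$ give

$$\sum_js_j+L\sum_lh_{(1,l)}\le\operatorname{en}(\iota),\qquad y_j\le s_j,\qquad\operatorname{en}(l'')\le h_{(L+1,l)}. \tag{B.2}$$

Call $j$ and $a$ *neighbors* if some row has type $(j,a,\pm)$. Call a key *light* if it has at most $\Delta=2q/p$ neighbors. At least $p/2$ keys are light. For $a\in\mathcal A$, let $J_a$ be its set of light neighbors, and take

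$$z=e_a+\tau\sum_{j\in J_a}H_{ja}e_j,\qquad\tau=(L\Delta)^{-1/2}.$$

Two kinds of rows are known to match their patterns on the support of $z$.

- A row of type $(j,a,\pm)$ contributes $\alpha_i^2(1+\tau)^2$ to $\|Vz\|^2$ if $j\in J_a$, and $\alpha_i^2$ otherwise.
- A row of type $(j,\tilde a,\pm)$, with $\tilde a\ne a$ and $j\in J_a$, contributes $\alpha_i^2\tau^2$ if it sends a nonzero receipt. This holds because the receipts come after all key and chain channels.

In both cases $\alpha_i^2$ is at least the energy that the row sends on any single channel. Therefore

$$h_{a^+}+2\tau\sum_{j\in J_a}y_{ja}+\tau^2\sum_{j\in J_a}y_j\le h_a+\tau^2\sum_{j\in J_a}s_j .$$

Sum over $a\in\mathcal A$. The chain energies telescope, each key lies in at most $\Delta$ of the sets $J_a$, and $s_j-y_j\ge0$. Hence

$$2\tau\sum_{j\text{ light}}y_j\le\sum_l\big(h_{(1,l)}-h_{(L+1,l)}\big)+\tau^2\Delta\sum_j(s_j-y_j).$$

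Multiply by $L$, noting that $L\tau=\lambda$ and $L\tau^2\Delta=1$. Put $\zeta_j=\sqrt{1+2\lambda}$ for light keys and $\zeta_j=1$ otherwise. With (B.2), we obtain

$$\sum_j\zeta_j^2y_j+L\sum_l\operatorname{en}(l'')\le\operatorname{en}(\iota). \tag{B.3}$$

Finally, take $z=\sum_j\zeta_je_{j'}+\sqrt L\sum_le_{l''}$. The left side of (B.3) equals $\|Uz\|^2$. The collector rows give

$$\|Vz\|^2\ge\frac{\operatorname{en}(o)}{4p^2}\Big(\sum_j\zeta_j+p\Big)^2\ge\Phi(\lambda)^2\operatorname{en}(o).$$

The claim follows from (R1). □

**Proof of Theorem 4, part 2.** Consider a run with $n$ rows. By Lemma B.5, no block increases energy. At least $R/2$ blocks have at most $q=2n/R$ relay rows, so we may take

$$\gamma_0=\Phi(\lambda)^{-R/2},\qquad\lambda^2=\frac{L^2Rd}{4n}.$$

The function $\log\Phi$ is increasing and concave, with $\log\Phi(0)=0$ and $\log\Phi(1)>1/8$. Thus $\log\Phi(\lambda)\ge\min\{\lambda,1\}/8$. Whenever $6RL\le K$, Lemmas B.3 and B.4 give

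$$\log\Lambda(n,K,d)\ge R\left(\frac{\min\{\lambda,1\}}{16}-\frac2{\sqrt d}\right). \tag{B.4}$$

Suppose first that $d\ge2^{12}$ is a power of two, $K\ge6$, and $Kd\le n\le2^{-22}K^2d^2$. Let $L$ be the least power of two with $L\ge\max\{1,\,2^{18}n/(Kd^2)\}$. Then $6L\le K$. Put $R=\lfloor K/(6L)\rfloor\ge K/(12L)$, so that

$$\lambda^2\ge\frac{LKd}{48n}\ge\frac{2^{12}}d .$$

Hence $\min\{\lambda,1\}\ge64/\sqrt d$, and (B.4) gives $\log\Lambda\ge R\min\{\lambda,1\}/32$. There are two cases.

- If $L=1$, then $\min\{\lambda,1\}\ge\sqrt{Kd/(48n)}$, because $n\ge Kd$. So $\log\Lambda=\Omega(\sqrt{K^3d/n})$.
- If $L>1$, then $L\le2^{19}n/(Kd^2)$. So $\log\Lambda\ge2R/\sqrt d=\Omega(K^2d^{3/2}/n)$.

For other $d\ge2^{12}$, round $d$ down to a power of two. For $d<2^{12}$, use a network of width $2^{12}$ and depth $\lfloor K/2^{12}\rfloor$. It can be run with width one and depth $K$ by performing its products one at a time. In both cases the parameters change by bounded factors and their product does not increase. Adjusting $\kappa_1$, $\kappa_2$ and $K_0$ completes the proof. □

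### B.5 Theorem 5

*MFPI-Net is nearly homogeneous.* Say that a map has *defect* $\beta$ if $\|f(tz)-tf(z)\|\le\beta$ for all $z$ and all $t\in[0,1]$. Lipschitz maps of finite defect include affine maps and PReLU. They are closed under sums and concatenation. They are also closed under composition, since $f\circ h$ has defect at most $\operatorname{Lip}(f)\beta_h+\beta_f$.

The only other operation in MFPI-Net is the gate $x\varphi(x)$. Here $\varphi$ is a finite sum of terms

$$a_1\big[\sigma(a_2x+a_3)+\sigma(a_2x-a_3)-1\big],$$

where $\sigma$ is the logistic function. Such a term vanishes if $a_2=0$. Otherwise it approaches $a_1\operatorname{sgn}(a_2x)$, and its derivative approaches $0$, exponentially fast as $|x|\to\infty$. So the gate is Lipschitz and lies within a bounded distance of a multiple of $|x|$. It therefore has finite defect.

*The bound.* Take an admissible instance of dimension $N$. Apply the conic Carathéodory theorem to the points

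$$\big(\nu^2u_iu_i^\top-v_iv_i^\top,\ x_i^2,\ \xi_i^2,\ 1\big),$$

and multiply the resulting weights by $(n-n_1)/N$. This gives $s\ge0$ with at most $n_1$ nonzero entries and $\sum_is_i=n-n_1$.

For each $i$ in the support of $s$, take $\lfloor s_i\rfloor$ rows equal to $e_i^\top$ and one row equal to $\sqrt{s_i-\lfloor s_i\rfloor}\,e_i^\top$. There are at most $n$ such rows. Pad with zero rows to obtain a selection matrix $S$ with $n$ rows and $S^\top S=\operatorname{diag}(s)$. Lemma B.1 supplies an instance $(B',Sx)$ with $B'SU=SV$, and

$$\|Sx\|\le\rho\sqrt n,\qquad\|S\xi\|^2=(n-n_1)\|\xi\|^2/N .$$

At least $n-2n_1$ rows of $S$ are unit vectors, and the others scale by a factor in $[0,1)$. Every map $f$ of the network therefore satisfies

$$\|f(SZ)-Sf(Z)\|_F\le\varepsilon:=\beta\sqrt{2n_1}.$$

Let $V'_k$ be the states on the new instance, and put $D_k=\|[V'_1,\dots,V'_k]-S[V_1,\dots,V_k]\|_F$. Then $D_0=0$ and

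$$D_k\le D_{k-1}+\nu(\Gamma D_{k-1}+\varepsilon).$$

It follows that $\Gamma D_K+\varepsilon\le(1+\nu\Gamma)^K\varepsilon$. The error on the new instance is within this distance of $S\xi$, so

$$\sqrt n\,\bar E_n\ge\sqrt{n-n_1}\,\frac{\|\xi\|}{\sqrt N}-(1+\nu\Gamma)^K\beta\sqrt{2n_1}.$$

Divide by $\sqrt n$ and take the supremum over all instances and all $N$. □
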